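\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
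\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rH}{r_{\mathrm H}}
\newcommand{\rL}{r_{\mathrm L}}
\newcommand{\endpf}{\hfill$\blacksquare$\medskip}

\title{The Price of Positive Semi-Definiteness\\ under Heterogeneous Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimators of large volatility and covariance matrices truncate each entry at its own level, so that light-tailed entries do not suffer from heavy tails elsewhere.
The result need not be positive semi-definite (PSD), and it is routinely repaired by a projection.
We ask whether any PSD estimator can keep this entrywise adaptivity.
Consider $N$ independent returns on $p$ assets with $2\alpha$ moments, $1<\alpha\le 2$.
Without the PSD constraint, every entry can be estimated according to its own unknown tail index and scale, at a cost logarithmic in $p$.
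We show that the constraint makes this cost polynomial, and we find sharp exponents.
For unknown tail indices in high dimensions, the largest fraction of the rate exponents that a PSD estimator can retain in all entries is $2\alpha/(2+\alpha)$.
A PSD estimator that keeps the optimal rate for the heaviest entries cannot improve on the harmonic-mean exponent of Shin, Kim and Fan for the light ones.
For unknown scales and $p\le N^{1/2}$, the optimal rate is $(p^{\theta}/N)^{1-1/\alpha}$ up to logarithms, with an explicit $\theta<1$.
With four moments and fixed confidence, $\theta=13/14$.
When $\log p$ is a power of $N$, no PSD estimator is uniformly consistent relative to the entrywise scales at confidence $1-p^{-1}$.
The results for tail indices carry over to pre-averaged high-frequency returns.
\end{abstract}

\section{Introduction}

Portfolio allocation and risk measurement need a volatility matrix that is both accurate and positive semi-definite (PSD).
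For high-frequency data, a common procedure first estimates each entry by pre-averaging \citep{jacod2009,christensen2010} and then regularizes the matrix \citep{fan2013}.
The second step requires exponential concentration in the first, which sample averages of heavy-tailed returns do not have.
Following \citet{catoni2012} and \citet{minsker2018}, concentration is restored by truncating the products of returns entry by entry \citep{avella2018,fan2018,ke2019}.

Tails differ across assets.
The adaptive robust pre-averaging (ARP) estimator of \citet{shin2023} therefore gives each entry its own truncation level, based on a tail index and on an estimated moment of the product of the two returns.
If asset $i$ has $2\alpha_i$ moments, the index used for entry $(i,j)$ is the capped harmonic mean
\begin{equation}\label{eq-harm}
\alpha_{ij}=2\wedge h_{ij},\qquad h_{ij}=\frac{2\alpha_i\alpha_j}{\alpha_i+\alpha_j}.
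\end{equation}
The error is then of order $(\log p/N)^{1-1/\alpha_{ij}}$, where $N$ is the number of non-overlapping pre-averaged returns.
The harmonic mean describes the worst case, in which the extremes of the two assets coincide.
If the assets are independent, their product has finite variance and the entry can be estimated faster.
Entrywise procedures can exploit this without being told which pairs are light-tailed.
However, their output may be indefinite, and \citet{shin2023} project it onto the PSD cone before using it.
Can this repair, or any other, preserve the accuracy of the individual entries?

To our knowledge, this question has not been studied.
Positivity is usually regarded as free, because a projection in the max norm at most doubles the largest error \citep{avella2018}.
That argument gives every entry the accuracy of the worst one.
Transforming each asset separately, rather than each product, yields a PSD matrix directly \citep{raymaekers2021,wang2023}, with a truncation level that cannot vary with the pair.
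The optimal robust estimators of \citet{abdalla2022} and \citet{abdalla2024} concern spectral and directional errors under moment equivalence.
In matrix analysis, it is known that entrywise thresholding destroys positivity \citep{schoenberg1942,guillot2015,damase2026}.
Those results concern a fixed function applied to the entries, and they do not restrict a general estimator.

In this paper, we show that the answer is negative and determine the loss.
Our lower bounds hold for all PSD estimators.
First, the harmonic-mean rates themselves are compatible with positivity.
In high dimensions, however, a PSD estimator that attains them cannot guarantee a better exponent for the light-tailed pairs.
If the loss is shared proportionally among the entries, every exponent is multiplied by $2\alpha/(2+\alpha)$, and this factor is sharp.
Second, for adaptation to the scale of each product, positivity replaces $\log p$ by $p^{\theta}$.
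We find the exact exponent $\theta$ for $p\le N^{1/2}$ and attain it with a semi-definite program.
For example, under four moments the error of entry $(i,j)$, in units of the $L^2$ norm of the product, rises from
\[
\sqrt{\log p/N}\qquad\text{to}\qquad\sqrt{p^{13/14}/N},
\]
up to logarithms.
In much higher dimensions, no polynomial rate survives in these units.
A main tool is a rigidity lemma, which exhibits a Gram matrix whose smallest nonzero entries cannot be removed even if all other entries may move by far more.

Section \ref{SEC-2} describes the model, and Section \ref{SEC-3} defines the estimators.
Upper and lower bounds are stated in Section \ref{SEC-4} and applied to high-frequency data in Section \ref{SEC-5}.
Section \ref{SEC-6} discusses what remains open.
All proofs are in the Appendix.

\section{The model setup}\label{SEC-2}

We write $\|Q\|_\beta=(\E|Q|^\beta)^{1/\beta}$ for a random variable and $\|\cdot\|_{\op}$ for the spectral norm of a matrix.
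The relation $\mathbf A\succeq0$ means that $\mathbf A$ is PSD, and $[k]=\{1,\ldots,k\}$.
Constants $C$ do not depend on $N$, $p$ or the law of the data.

Let $\bZ(1),\ldots,\bZ(N)$ be independent copies of a return vector $\bZ=(Z_1,\ldots,Z_p)^\top$, and put
\[
Q_{ij}(t)=Z_i(t)Z_j(t),\qquad \bT=(T_{ij})=\E\,\bZ\bZ^\top .
\]
The parameter of interest is $\bT$.
All laws used in our lower bounds are symmetric, so that $\bT$ is their covariance matrix.
Section \ref{SEC-5} explains how this model arises from high-frequency prices.
A PSD estimator is any function of the data, possibly randomized, with values in the PSD cone.

\begin{assumption}\label{A1}
There are $\alpha_1,\ldots,\alpha_p>1$ such that $\E|Z_i|^{2\alpha_i}\le1$ for all $i$.
\end{assumption}

We denote by $\cP_\alpha$ the class of laws that satisfy Assumption \ref{A1} with $\alpha_i=\alpha$ for all $i$.

\begin{definition}
Under Assumption \ref{A1}, the pairwise tail index of $(i,j)$ is
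\[
\beta_{ij}=\max\{\beta\in[1,2]:\E|Q_{ij}|^\beta\le1\}.
\]
\end{definition}

H\"older's inequality gives $\beta_{ij}\ge\alpha_{ij}$.
If $Z_i$ and $Z_j$ are independent, then $\beta_{ij}=2$.

We seek bounds that hold for all entries simultaneously, with failure probability of order $p^{-b}$ for a fixed $b\ge0$.
The case $b=0$ is fixed confidence, and $b=1$ is the level used for factor-based regularization in \citet{shin2023}.
Throughout,
\[
A=b+2,\qquad L=\lceil(b+4)\log p\rceil ,
\]
and the upper bounds assume $L<N$.

\section{Adaptive robust estimators}\label{SEC-3}

Order the products of each pair so that $|Q_{ij}^{(1)}|\ge\cdots\ge|Q_{ij}^{(N)}|$.
Our unconstrained benchmark is the entrywise trimmed mean
\begin{equation}\label{eq-E}
\hat T^{\rm E}_{ij}=\frac1N\sum_{l>L}Q_{ij}^{(l)} .
\end{equation}
The simplest PSD alternative truncates assets instead of pairs:
\begin{equation}\label{eq-tau}
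\hat T^{\tau}_{ij}=\frac1N\sum_{t=1}^N Q_{ij}(t)\,
\one\bigl\{|Z_i(t)|\le\tau^{-1/(2\alpha_i)},\ |Z_j(t)|\le\tau^{-1/(2\alpha_j)}\bigr\}.
\end{equation}
A version that needs no tail indices is $\hat\bT^{\rm A}$, the sample second-moment matrix computed after the $L$ largest absolute returns of each asset have been replaced by zero.

Adaptation to the scales $\|Q_{ij}\|_\alpha$ requires a different construction.
For $\alpha\in(1,2]$, let
\begin{equation}\label{eq-theta}
\theta=\theta(\alpha,b)=\min_{c=1,2,\ldots}\theta_c,\qquad
\theta_c=\frac{\alpha(c-1)+A/c}{\alpha c-1}.
\end{equation}
We have $\theta_c<1$ for $c>A/(\alpha-1)$, and $\theta_c\to1$.
Hence the minimum is attained, and $0<\theta<1$.
With $c$ a minimizer, define
\begin{equation}\label{eq-s}
\hat s_{ij}=\Bigl\{\sum_{l>L}|Q_{ij}^{(l)}|^\alpha+p^{-A/c}\,|Q_{ij}^{(c)}|^\alpha\Bigr\}^{1/\alpha}.
\end{equation}
The box estimator $\hat\bT^{\rm B}$ is the PSD matrix $\mathbf M$ nearest to $\hat\bT^{\rm E}$ in the Frobenius norm subject to
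\begin{equation}\label{eq-box}
|M_{ij}-\hat T^{\rm E}_{ij}|\le L^{c+2}\,p^{\theta(1-1/\alpha)}\,\hat s_{ij}/N\qquad\text{for all }i,j .
\end{equation}
If there is no such matrix, we set $\hat\bT^{\rm B}=0$.
The box \eqref{eq-box} is not a confidence set, since $\hat s_{ij}$ cannot reflect extremes that have not been observed.
In particular, it need not contain $\bT$.
The main difficulty is to show that it contains some PSD matrix.

\section{Theoretical properties}\label{SEC-4}

We begin with the benchmark.
The following property of trimmed means is essentially known \citep{lugosi2021,oliveira2025}, and we include a short proof.

\begin{proposition}\label{P1}
For each pair $(i,j)$, fix $\beta=\beta(i,j)\in(1,2]$ with $\|Q_{ij}\|_\beta<\infty$.
With probability at least $1-5p^{-b-2}$, for all $i,j$,
\begin{equation}\label{eq-bench}
|\hat T^{\rm E}_{ij}-T_{ij}|\le C\|Q_{ij}\|_\beta\,(L/N)^{1-1/\beta}
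\quad\text{and}\quad
\sum_{l>L}|Q^{(l)}_{ij}|^\beta\le CN\|Q_{ij}\|_\beta^\beta .
\end{equation}
\end{proposition}

Thus $\hat\bT^{\rm E}$ adapts to the tail index and to the scale of every entry.
If the radii in \eqref{eq-bench} were known, we could choose a PSD matrix within these radii of $\hat\bT^{\rm E}$, because $\bT$ is one.
This would lose only a factor of two.
The losses below therefore arise only when adaptivity and positivity are required together.

\subsection{Adaptation to the tail indices}

\begin{thm}[Upper bound]\label{T1}
Under Assumption \ref{A1}, each of the following holds for all $i,j$ with probability at least $1-3p^{-b-2}$.
\begin{enumerate}
\item[(a)] For a given $\tau\in[L/(8N),1]$,
\[
|\hat T^\tau_{ij}-T_{ij}|\le C\bigl\{\tau^{1-1/\beta_{ij}}+(L/N)\,\tau^{-1/h_{ij}}\bigr\}.
\]
\item[(b)] $|\hat T^{\rm A}_{ij}-T_{ij}|\le C(L/N)^{1-1/\alpha_{ij}}$.
\item[(c)] On $\cP_\alpha$ with $\alpha\le2$, the choice $\tau=(L/N)^{2\alpha/(2+\alpha)}$ gives
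\[
|\hat T^\tau_{ij}-T_{ij}|\le C\,(L/N)^{\frac{2\alpha}{2+\alpha}\left(1-1/\beta_{ij}\right)} .
\]
\end{enumerate}
\end{thm}

Theorem \ref{T1} is an elementary analysis of a known type of estimator.
Part (b) attains the harmonic-mean rates but does not benefit from $\beta_{ij}>\alpha_{ij}$.
Part (c) benefits from it, but all its exponents are smaller than those in \eqref{eq-bench} when $\alpha<2$.
The next theorem shows that neither defect can be removed.

\begin{thm}[Lower bound]\label{T2}
Let $1<\alpha<\beta\le2$ and $b>0$.
Suppose that $0<\rH\le1-1/\alpha$ and
\begin{equation}\label{eq-line}
\rL+\frac{\rH}{\alpha-1}>1 .
\end{equation}
Then there is a constant $C_1$ such that, for all large $N$ and all $p\ge N^{C_1}$,
\[
\inf_{\hat\bT\succeq0}\ \sup_{P\in\cP_\alpha}\Pr\Bigl\{\max_{i,j}|\hat T_{ij}-T_{ij}|>N^{-\rH}
\ \text{ or }\ \max_{i,j:\,\beta_{ij}\ge\beta}|\hat T_{ij}-T_{ij}|>N^{-\rL}\Bigr\}\ge p^{-b}.
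\]
\end{thm}

To compare the two theorems, let $\log p/\log N\to\infty$ and $\log p=N^{o(1)}$, take $\beta=2$, and ignore factors $N^{o(1)}$.
Without the constraint, the exponents $(\rH,\rL)=(1-1/\alpha,1/2)$ are attainable.
With it, $\rH=1-1/\alpha$ forces $\rL\le1-1/\alpha$.
So the harmonic-mean exponent is then optimal even for pairs whose product has bounded variance.

If instead $(\rH,\rL)=\kappa\,(1-1/\alpha,1/2)$, then Theorem \ref{T2} forces $\kappa\le2\alpha/(2+\alpha)$, which matches Theorem \ref{T1}(c).
Between these two points, Theorem \ref{T1}(a) with $\tau=(L/N)^{\rH\alpha/(\alpha-1)}$ attains equality in \eqref{eq-line}.
For example, with three moments ($\alpha=3/2$) the unconstrained pair is $(1/3,1/2)$.
The efficient frontier of PSD estimators contains the segment from $(1/3,1/3)$ to $(2/7,3/7)$.

\subsection{Adaptation to the scales}

We now fix $\alpha\in(1,2]$, drop Assumption \ref{A1}, and measure each error relative to $\|Q_{ij}\|_\alpha$.
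The benchmark rate is $(\log p/N)^{1-1/\alpha}$.

\begin{thm}[Upper bound]\label{T3}
Let $b\ge0$, and let $\theta$ and $c$ be as in Section \ref{SEC-3}.
For all large $p$, all $N\ge p$ and every law with finite moments of order $2\alpha$, with probability at least $1-2p^{-b}/L$,
\[
|\hat T^{\rm B}_{ij}-T_{ij}|\le C(\log p)^{c+3}\,\|Q_{ij}\|_\alpha\,(p^\theta/N)^{1-1/\alpha}\qquad\text{for all }i,j .
\]
\end{thm}

\begin{thm}[Lower bound]\label{T4}
Let $b\ge0$, and let $p$ be large.
\begin{enumerate}
\item[(a)] If $N\ge p^2$, then, with the supremum taken over laws on $\{-1,0,1\}^p$,
\[
\inf_{\hat\bT\succeq0}\sup_P\Pr\Bigl\{|\hat T_{ij}-T_{ij}|>\frac{\|Q_{ij}\|_\alpha}{(\log p)^{4}}\Bigl(\frac{p^\theta}{N}\Bigr)^{1-1/\alpha}\text{ for some }i,j\Bigr\}\ge\frac{p^{-b}}8 .
\]
\item[(b)] If $\alpha<2$ and $N\ge p^{12/(2-\alpha)}$, then
\[
\inf_{\hat\bT\succeq0}\sup_{P\in\cP_\alpha}\Pr\Bigl\{|\hat T_{ij}-T_{ij}|>\Bigl(\frac{p^{\theta(2,b)}}{N(\log p)^8}\Bigr)^{1-1/\beta_{ij}}\text{ for some }i,j\Bigr\}\ge\frac{p^{-b}}8 .
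\]
\end{enumerate}
\end{thm}

Theorems \ref{T3} and \ref{T4}(a) match up to logarithms.
Under four moments, $\theta(2,0)=13/14$ with $c=4$, and $\theta(2,1)=21/22$ with $c=6$.
Part (b) returns to tail indices.
It shows that a polynomial loss is already present at fixed confidence when $p$ is a small power of $N$.

\begin{remark}
The exponent has the following informal explanation.
Suppose that the products are $0$ or $1$ and the target rate is $(m/N)^{1-1/\alpha}$.
Positivity starts to bind when each pair moves jointly about $\lambda=m/p$ times in expectation.
It then forces the off-diagonal entries of $N\hat\bT$ to have average size $\lambda$.
About a fraction $\lambda^c$ of the pairs show $c$ joint moves.
Any one of them could be an unlucky pair with expected count $p^{-A/c}$, so it can be assigned at most $m^{1-1/\alpha}p^{-A/(\alpha c)}$.
These pairs can carry the required mass only if $m\ge p^{\theta_c}$.
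\end{remark}

\begin{remark}
The exponent $1$ is easy to attain.
Replace $Z_i(t)$ by zero whenever observation $t$ is trimmed in \eqref{eq-E} for some pair $(i,j)$, and take the sample second-moment matrix.
Each entry omits at most $2pL$ further terms from \eqref{eq-E}.
By \eqref{eq-bench} and H\"older's inequality, its error is at most $C\|Q_{ij}\|_\beta(pL/N)^{1-1/\beta}$.
In fixed dimension, positivity therefore costs only a constant.
\end{remark}

In higher dimensions, adaptation to the scales breaks down.

\begin{thm}[Lower bound]\label{T5}
For $b,\varepsilon>0$, there are constants $C_1,c_1>0$ such that, for all large $N$ and with the supremum taken over laws on $\{-1,0,1\}^p$,
\[
\inf_{\hat\bT\succeq0}\sup_P\Pr\bigl\{|\hat T_{ij}-T_{ij}|>\varrho\,\|Q_{ij}\|_2\text{ for some }i,j\bigr\}\ge p^{-b}
\]
in each of the following cases:
(a) $p\ge N^{C_1}$ and $\varrho=N^{-\varepsilon}$;
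(b) $\log p\ge N^\varepsilon$ and $\varrho=c_1$.
\end{thm}

By contrast, $\hat\bT^{\rm E}$ attains $\varrho=C(\log p/N)^{1/2}$ whenever $L<N$.

\section{Application to high-frequency data}\label{SEC-5}

Let $\bX$ be a continuous log-price process on $[0,1]$, observed at times $t/n$.
Denote its spot volatility matrix by $\boldsymbol\gamma$ and its integrated volatility matrix by $\bGamma=\int_0^1\boldsymbol\gamma(u)du$.
We consider two sources of heavy tails from \citet{shin2023}.

\paragraph{Model I (heavy-tailed noise).}
Here $\bX$ is a Brownian motion with covariance $\bGamma$.
We observe $\bY_t=\bX(t/n)+\boldsymbol\epsilon_t$ for $t=0,\ldots,n$.
The noise vectors are i.i.d., centered and independent of $\bX$, with covariance $\boldsymbol\eta$.
Let $n=N^2$, $K=N$ and $g(x)=x\wedge(1-x)$, and put
\[
\phi=\frac1K\sum_{l=0}^{K-1}g\Bigl(\frac lK\Bigr)^2,\qquad
\nu_n=\frac{n}{\phi K}\sum_{l=0}^{K-1}\Bigl\{g\Bigl(\frac lK\Bigr)-g\Bigl(\frac{l+1}K\Bigr)\Bigr\}^2\longrightarrow12 .
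\]
The non-overlapping pre-averaged returns
\[
\bZ(t)=\Bigl(\frac n{\phi K}\Bigr)^{1/2}\sum_{l=0}^{K-1}g\Bigl(\frac lK\Bigr)\bigl(\bY_{(t-1)K+l+1}-\bY_{(t-1)K+l}\bigr),\qquad t\in[N],
\]
are i.i.d.\ with covariance $\bT=\bGamma+\nu_n\boldsymbol\eta$.
This is the target of Theorems 1 and 2 in \citet{shin2023}.

\paragraph{Model II (heavy-tailed volatility).}
There is no noise and no drift.
The paths of $\boldsymbol\gamma$ on the $n$ sampling intervals are i.i.d.\ and independent of the driving Brownian motion.
With $N=n$, the returns $\bZ(t)=\sqrt n\{\bX(t/n)-\bX((t-1)/n)\}$ are i.i.d.\ with covariance $\bT=\E\bGamma$.
This is the target $\bGamma^{new}$ of Remark 4 in \citet{shin2023}.

\medskip
The upper bounds of Section \ref{SEC-4} apply directly to both models.
The next result shows that neither the full price record nor a volatility matrix bounded away from singularity avoids the trade-off.

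\begin{proposition}\label{P2}
There is $\sigma_0>0$ such that, in each of Models I and II, Theorem \ref{T2} with $\beta=2$ remains true when the estimator may use all observed prices and the supremum is taken over specifications of the model with $\bGamma\succeq\sigma_0^2\bI$ for which the law of $\bZ$ belongs to $\cP_\alpha$.
\end{proposition}

Consider Model I in the regime discussed after Theorem \ref{T2}.
A PSD estimator of $\bT$ with the ARP rate $n^{-(\alpha-1)/(2\alpha)}$ cannot guarantee a better exponent for light-tailed pairs, whereas an indefinite one estimates them at the rate $n^{-1/4}$.
Like the lower bound of \citet{shin2023}, this statement concerns $\bT$.
It is not a lower bound for the realized matrix $\bGamma$ under bounded spot volatility.

\section{Conclusion}\label{SEC-6}

Entrywise adaptivity and positive semi-definiteness are each available at no cost in the rate, but together they have a polynomial cost.
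For unknown tail indices in high dimensions, the sharp cost is the factor $2\alpha/(2+\alpha)$ in the exponents.
For unknown scales in moderate dimensions, it is the factor $p^\theta$ in the sample size.
When individual entries matter, as in thresholding, there is thus a reason to work with the indefinite estimate before any projection.

Our results are worst-case statements, and we have not optimized the constants $C_1$ or the logarithms.
We do not know the exact price for unknown scales when $p$ is a fixed power of $N$ above $N^{1/2}$.
For unknown tail indices, the exact price when $p$ is a fixed power of $N$ is open, as is the frontier for $\rH<2(\alpha-1)/(2+\alpha)$.
Extending the upper bounds to dependent and asynchronous returns is also left for future work.

\appendix
\section{Appendix}

We use Bernstein's inequality in the following form \citep[Theorem 1.4]{tropp2012}.
Let $\mathbf A_t$ be independent, centered, symmetric $q\times q$ matrices with $\|\mathbf A_t\|_{\op}\le R$ and $\|\sum_t\E\mathbf A_t^2\|_{\op}\le V$.
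Then
\begin{equation}\label{eq-bern}
\Pr\Bigl\{\Bigl\|\sum_t\mathbf A_t\Bigr\|_{\op}>\sqrt{2VL}+RL\Bigr\}\le2qe^{-L}.
\end{equation}
Note that $e^{-L}\le p^{-b-4}$.
We write $\psi_u(x)=\mathrm{sgn}(x)(|x|\wedge u)$.

\subsection{Proof of Proposition \ref{P1} and Theorem \ref{T1}}

\textbf{Proof of Proposition \ref{P1}.}
Fix a pair and drop its subscripts.
We may assume that $\sigma=\|Q\|_\beta>0$.
Let $u=\sigma(8N/L)^{1/\beta}$, so that $N\sigma^\beta=Lu^\beta/8$ and $\Pr(|Q|>u)\le L/(8N)$.
The probability that at least $L$ of the $|Q(t)|$ exceed $u$ is at most $(e/8)^L\le e^{-L}$.
Outside this event,
\[
\Bigl|N\hat T^{\rm E}-\sum_t\psi_u(Q(t))\Bigr|\le Lu,\qquad
\sum_{l>L}|Q^{(l)}|^\beta\le\sum_t(|Q(t)|\wedge u)^\beta .
\]
We have $N|\E\psi_u(Q)-T|\le N\sigma^\beta u^{1-\beta}=Lu/8$ and $N\E\psi_u(Q)^2\le Lu^2/8$.
The last sum in the display has mean at most $Lu^\beta/8$ and terms in $[0,u^\beta]$.
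Two applications of \eqref{eq-bern} with $q=1$ give $N|\hat T^{\rm E}-T|\le CLu$ and $\sum_{l>L}|Q^{(l)}|^\beta\le CLu^\beta$.
The total failure probability is at most $5e^{-L}$.
A union bound over the pairs finishes the proof.
\endpf

\noindent\textbf{Proof of Theorem \ref{T1}.}
Put $\beta=\beta_{ij}$, $v=\tau^{-1/h_{ij}}$ and $\varepsilon=L/N\le8\tau$.
The indicator in \eqref{eq-tau} vanishes with probability at most $2\tau$.
By H\"older's inequality, the bias is at most $(2\tau)^{1-1/\beta}$.
The summands are bounded by $v$ and have second moment at most $v^{2-\beta}$.
By \eqref{eq-bern}, the stochastic error is at most $C\{(\varepsilon v^{2-\beta})^{1/2}+\varepsilon v\}$, except with probability $2e^{-L}$.
The square root is at most $\varepsilon^{1-1/\beta}$ if $v^\beta\le1/\varepsilon$, and at most $\varepsilon v$ otherwise.
This proves (a).

For (b), take $\tau=L/(8N)$.
Except with probability $pe^{-L}$, every asset exceeds its threshold at most $L$ times.
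Then $|\hat T^{\rm A}_{ij}-\hat T^\tau_{ij}|\le2\varepsilon v$, and (b) follows from (a) and $\beta_{ij}\ge\alpha_{ij}$.
For (c), the chosen $\tau$ satisfies $\varepsilon\tau^{-1/\alpha}=\tau^{1/2}\le\tau^{1-1/\beta}$.
\endpf

\subsection{Proof of Theorem \ref{T2}}

Let $k\ge2$, $d\ge1$ and $\cX=\{-1,0,1\}^k$.
For $x=(x^1,\ldots,x^d)$ and $y$ in $\cX^d$ and for $\omega\in[k]^d$, define
\[
x(\omega)=\prod_{l=1}^dx^l_{\omega_l},\qquad
G^0_{xy}=\sum_{\omega}x(\omega)y(\omega),\qquad
\Delta=\frac{(k/2)^d}{146\,d}.
\]
We say that $x$ and $y$ \emph{touch at} $\omega$ if $\omega$ is the only point at which both are nonzero.
In that case $|G^0_{xy}|=1$.
The proof of the next lemma borrows the noise operator of discrete Fourier analysis \citep{odonnell2014} and the idea of testing multilinearity one factor at a time \citep{babai1991}.

\begin{lemma}\label{L1}
If $\bG\succeq0$ and $\max_{x,y}|G_{xy}-G^0_{xy}|\le\Delta$, then $|G_{xy}|\ge1/2$ for some touching pair.
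\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L1}.}
Let $\mu$ be the law on $\cX$ of a vector with a uniformly random support and independent random signs on that support.
Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the linear functions $\sum_ja_jx_j$.
We define two further operators on $L^2(\mu)$.

The first is the Markov operator $\cT f(x)=\E_{y\sim\mu}\{f(y)\prod_j(1+x_jy_j)\}$.
The monomials $\prod_{j\in J}x_j$, $J\subset[k]$, are orthogonal with squared norms $2^{-|J|}$.
Expanding the product shows that they are eigenfunctions of $\cT$ with eigenvalues $2^{-|J|}$, and that $\cT$ vanishes on their orthogonal complement.
Hence $I-2\cT$ annihilates linear functions, and
\begin{equation}\label{eq-gap}
I-\Pi\preceq4(I-2\cT)^2 .
\end{equation}

For the second, draw $(S,j)$ uniformly subject to $j\in S\subset[k]$, and let $S'=S^c\cup\{j\}$.
Let $x$ and $y$ have supports $S$ and $S'$ and independent random signs.
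Define $\cB$ by
\[
\langle f,\cB g\rangle=\frac k2\,\E\{x_jy_jf(x)g(y)\}=2^{-k}\sum_{(S,j):\,j\in S}f_j(S)\,g_j(S'),
\]
where $f_j(S)=\E_\mu\{x_jf(x)\mid\mathrm{supp}\,x=S\}$.
The map $(S,j)\mapsto(S',j)$ is an involution, and Bessel's inequality gives $2^{-k}\sum_{(S,j)}f_j(S)^2\le\|f\|^2$.
Thus $\cB$ is a self-adjoint contraction.
For $f=\sum_ja_jx_j$ we have $\langle f,\cB f\rangle=\sum_ja_j^2/2=\|f\|^2$, and so $\cB f=f$.

Now work on $L^2(\mu^{\otimes d})$, and let a subscript $l$ denote action on the $l$th factor.
The self-adjoint contraction $\cB^{\otimes d}$ is the identity on the range of $\Pi^{\otimes d}$.
The projections $\Pi_l$ commute, so \eqref{eq-gap} yields
\begin{equation}\label{eq-op}
\cB^{\otimes d}\succeq I-2(I-\Pi^{\otimes d})\succeq I-2\sum_{l=1}^d(I-\Pi_l)\succeq I-8\sum_{l=1}^d(I-2\cT_l)^2 .
\end{equation}

For an operator $\cM f(x)=\sum_y\cM(x,y)f(y)$, put $[\cM,\bG]=\sum_{x,y}\mu^{\otimes d}(x)\cM(x,y)G_{xy}$.
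Writing $G_{xy}=\sum_rf_r(x)f_r(y)$, we get $[\cM,\bG]=\sum_r\langle f_r,\cM f_r\rangle$.
Pairing with $\bG$ therefore preserves the inequalities \eqref{eq-op}.
Each function $x\mapsto x(\omega)$ is linear in every factor, so $[(I-2\cT_l)^2,\bG^0]=0$.
Since $(I-2\cT_l)^2=I-4\cT_l+4\cT_l^2$ and $\cT_l$ is Markov, it follows that $[(I-2\cT_l)^2,\bG]\le9\Delta$.
Also $[I,\bG]\ge(k/2)^d-\Delta$.
Hence
\[
[\cB^{\otimes d},\bG]\ge(k/2)^d-(72d+1)\Delta\ge\tfrac12(k/2)^d .
\]
By the definition of $\cB$, the left side equals $(k/2)^d\,\E(G^0_{xy}G_{xy})$ for a random pair $(x,y)$ that always touches.
The claim follows.
\endpf

Next, index the assets by $\cX^d$.
Let $v>0$, $0<w\le k^{-d}$ and $0<\xi<1$.
Under $P_0$, each $\omega$ is selected with probability $w$, and then $\bZ=\pm\sqrt v\,(x(\omega))_{x}$ with a random sign.
With the remaining probability, $\bZ=0$.
Thus $\bT=vw\bG^0$.
The law $P_\omega$ is the same, except that the probability of this one $\omega$ is reduced to $\xi w$ and the difference is moved to zero.
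Changes of a rare atom are standard in heavy-tailed lower bounds \citep{devroye2016}.
Here we use all of them at once.

\begin{lemma}\label{L2}
Let $\bG$ be a PSD estimator based on $N$ observations.
Suppose that $\max_{x,y}|G_{xy}-G^0_{xy}|>\Delta$ has probability at most $\delta$ under $P_0$.
Suppose also that, for every $\omega$, the event
\[
F_\omega=\{|G_{xy}|\ge1/2\text{ for some pair touching at }\omega\}
\]
has probability at most $\delta$ under $P_\omega$.
Then, for every integer $J\ge0$,
\[
1\le k^d(Nw)^{J+1}+2k^d\xi^{-J}\delta .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L2}.}
Let $n_\omega$ be the number of observations that select $\omega$.
Under $P_0$, the event $n_\omega>J$ has probability at most $(Nw)^{J+1}$.
A sample with $n_\omega\le J$ is at least $\xi^J$ times as likely under $P_\omega$ as under $P_0$.
So $F_\omega$ has probability at most $(Nw)^{J+1}+\xi^{-J}\delta$ under $P_0$.
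By Lemma \ref{L1}, $\bigcup_\omega F_\omega$ has probability at least $1-\delta$ under $P_0$.
A union bound gives the result.
\endpf

\noindent\textbf{Proof of Theorem \ref{T2}.}
By \eqref{eq-line}, we can fix $u>0$, $\varepsilon\in(0,1)$ and then an integer $k\ge2$ such that
\[
u-\varepsilon>1-\rL,\qquad u(\alpha-1)+2/\log_2k<\rH .
\]
Put $v=N^u$, $w=N^{-1-\varepsilon}$ and $\xi=v^{-\beta}$.
Let $d$ be the largest integer with $k^dw\le v^{-\alpha}$.
Since $\alpha u<1$, we have $d\ge1$ for large $N$.
Moreover $k^d\le N^2$, so $2^d\le N^{2/\log_2k}$ and $3^{kd}\le N^{C_1}$ for a large enough $C_1$.
We use $3^{kd}$ of the assets and set the others to zero.
The maximality of $d$ gives $vw\Delta\ge v^{1-\alpha}/(146\,kd\,2^d)$.
Therefore
\begin{equation}\label{eq-small}
N^{-\rH}=o(vw\Delta),\qquad N^{-\rL}=o(vw).
\end{equation}

The laws $P_0$ and $P_\omega$ belong to $\cP_\alpha$ because $v^\alpha k^dw\le1$.
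If $x$ and $y$ touch at $\omega$, then under $P_\omega$ we have $|T_{xy}|=\xi vw$ and $\E|Q_{xy}|^\beta=v^\beta\xi w\le1$.
In particular, $\beta_{xy}\ge\beta$.

Suppose that a PSD estimator $\hat\bT$ has failure probability at most $p^{-b}$ throughout $\cP_\alpha$.
By \eqref{eq-small} and $\xi\to0$, the relevant submatrix of $\hat\bT/(vw)$ satisfies the hypotheses of Lemma \ref{L2} with $\delta=p^{-b}$.
Taking $J=\lceil2/\varepsilon\rceil$ gives
\[
1\le N^{-\varepsilon}+2N^{2+2J}p^{-b}.
\]
This is false for large $N$ if $C_1>(2+2J)/b$.
\endpf

\subsection{Proof of Theorem \ref{T3}}

Put $m=p^\theta$.
We need the relations
\begin{equation}\label{eq-rel}
(p/m)^{c-1}p^{A/(\alpha c)}=m^{1-1/\alpha},\qquad p^c\le m^{c+1/2}.
\end{equation}
The first restates $\theta=\theta_c$.
The second is equivalent to $(1-\theta)(2c+1)\le1$.
It holds because $1-\theta=(\alpha-1-A/c)/(\alpha c-1)$ and, for $\alpha\le2\le A$,
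\[
(\alpha-1-A/c)(2c+1)\le2(\alpha-1)c+1-2A\le\alpha c-1 .
\]

\emph{Step 1: reduction to feasibility.}
Markov's inequality and a union bound over sets of $c$ observations give
$\Pr\{|Q_{ij}^{(c)}|^\alpha>yN\|Q_{ij}\|_\alpha^\alpha\}\le y^{-c}$.
Take $y=Lp^{A/c}$ and apply Proposition \ref{P1} with $\beta=\alpha$.
Except with probability $p^{-b}/L+5p^{-b-2}$, we get $\hat s_{ij}\le CLN^{1/\alpha}\|Q_{ij}\|_\alpha$ for all $i,j$, and every matrix in the box \eqref{eq-box} satisfies the asserted bound.
It remains to show that the box contains a PSD matrix with probability at least $1-Cp^{-b-2}$.
This matrix may depend on the unknown law.

\emph{Step 2: thinning the joint extremes.}
Choose quantiles $u_{ij}=u_{ji}\ge0$ for $i\ne j$, and $a_i\ge0$, such that
\begin{gather*}
\Pr(|Q_{ij}|>u_{ij})\le 8L/N\le\Pr(|Q_{ij}|\ge u_{ij}),\\
\Pr(|Z_i|>a_i)\le m/N\le\Pr(|Z_i|\ge a_i).
\end{gather*}
With $s=8Lp/m$, define
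\[
\tilde Z_i=Z_i\,\one\Bigl\{|Z_i|\le a_i,\ \sum_{j\ne i}\one(|Q_{ij}|>u_{ij})\le s\Bigr\},\qquad
\tilde Q_{ij}=\tilde Z_i\tilde Z_j .
\]
By Markov's inequality, $\Pr(\tilde Z_i\ne Z_i)\le2m/N$.
Let $\chi_{ij}=\one(|\tilde Q_{ij}|>u_{ij})$ for $i\neq j$, and let $\chi_{ii}=0$.
Since $\chi_{ij}=1$ implies $\tilde Z_i\ne0$,
\begin{equation}\label{eq-chi}
\sum_j\chi_{ij}\le s,\qquad\E\chi_{ij}\le8L/N .
\end{equation}
Let $\mathcal E$ be the event that, for all $i\ne j$,
\begin{enumerate}
\item[(i)] at most $16L$ observations have $|Q_{ij}|>u_{ij}$, and at least $2L$ have $|Q_{ij}|\ge u_{ij}$;
\item[(ii)] at most $4m$ observations have $\tilde Z_i\ne Z_i$, and at least $m/2$ have $|Z_i|\ge a_i$.
\end{enumerate}
Chernoff's bounds give $\Pr(\mathcal E^c)\le Cp^{-b-2}$ for large $p$.

\emph{Step 3: the candidate matrix.}
Take disjoint sets $I_1,\ldots,I_c\subset[N]$ of size $\lfloor N/c\rfloor$.
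Fix $i\ne j$ and suppress these subscripts in the auxiliary functions.
For $x$ in the possibly empty interval $\mathcal J=[u_{ij},a_ia_j)$, let
\begin{gather*}
f_t(x)=\mathrm{sgn}(\tilde Q_{ij}(t))\,\one\{|\tilde Q_{ij}(t)|>x\},\qquad n_r(x)=\sum_{t\in I_r}|f_t(x)|,\\
\mu(x)=N\,\E f_1(x),\qquad\lambda(x)=\E n_1(x).
\end{gather*}
Then $|\mu|\le2c\lambda$ and $|f_t|\le\chi_{ij}(t)$.
On $\mathcal E$, we also have $n_r\le16L$.
With $\mathcal J'=\{x\in\mathcal J:\lambda(x)\ge m/p\}$, set
\[
R_{ij}=\sum_{t=1}^N\int_{\mathcal J}f_t(x)\,dx,\qquad
U_{ij}=\int_{\mathcal J'}\mu(x)\prod_{r=1}^c\frac{n_r(x)}{\lambda(x)}\,dx,
\]
and let $R_{ii}=U_{ii}=0$.
The matrix $\bR$ collects the joint extremes.
The matrix $\bU$ has nearly the same mean, but it vanishes at pairs with fewer than $c$ such extremes.
With $\bS=\sum_t\tilde\bZ(t)\tilde\bZ(t)^\top$ and $\bD=\mathrm{diag}(a_1,\ldots,a_p)$, define
\[
\bG=\bS-\bR+\bU+L^{c+1}m\,\bD^2 .
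\]

\emph{Step 4: on $\mathcal E$, the matrix $\bG/N$ lies in the box.}
For $i\ne j$, we have $S_{ij}-R_{ij}=\sum_t\psi_{u_{ij}}(\tilde Q_{ij}(t))$.
We compare this sum with $N\hat T^{\rm E}_{ij}$.
The $L$ trimmed observations contribute at most $Lu_{ij}\le L|Q^{(L+1)}_{ij}|\le L\hat s_{ij}$.
Among the other observations, at most $16L+8m$ terms differ, each by at most $|Q_{ij}(t)|$.
H\"older's inequality gives
\[
|S_{ij}-R_{ij}-N\hat T^{\rm E}_{ij}|\le\{L+(16L+8m)^{1-1/\alpha}\}\,\hat s_{ij}.
\]
The integrand of $U_{ij}$ vanishes unless $c$ distinct observations have $|Q_{ij}|>x$, that is, unless $x<|Q^{(c)}_{ij}|$.
By \eqref{eq-s} and \eqref{eq-rel},
\[
|U_{ij}|\le2c(16L)^c(p/m)^{c-1}|Q^{(c)}_{ij}|\le CL^cm^{1-1/\alpha}\hat s_{ij}.
\]
On the diagonal, (ii) gives $\hat s_{ii}^\alpha\ge(m/2-L)a_i^{2\alpha}$.
The same comparison then yields
\[
|G_{ii}-N\hat T^{\rm E}_{ii}|\le La_i^2+(4m)^{1-1/\alpha}\hat s_{ii}+L^{c+1}ma_i^2\le CL^{c+1}m^{1-1/\alpha}\hat s_{ii}.
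\]
For large $p$, these bounds imply \eqref{eq-box} for $\bG/N$.

\emph{Step 5: $\bG$ is PSD.}
Rows with $a_i=0$ vanish in $\bS$, $\bR$, $\bU$ and $\bD$, so we discard them.
Write $\|\mathbf M\|_D=\|\bD^{-1}\mathbf M\bD^{-1}\|_{\op}$.
Since $\bS\succeq0$, it suffices to prove that $\|\bR-\bU\|_D\le L^{c+1}m$.

Consider at most $N$ independent symmetric matrices $\bB_t$ with $|B_{t,ij}|\le w\,a_ia_j\chi_{ij}(t)$.
The spectral norm of a symmetric matrix is at most its largest absolute row sum.
So \eqref{eq-chi} gives $\|\bB_t\|_D\le ws$ and $\|\E(\bD^{-1}\bB_t\bD^{-1})^2\|_{\op}\le8w^2sLp/N$.
By \eqref{eq-bern} and $s\le p$, except with probability $2pe^{-L}$,
\begin{equation}\label{eq-sparse}
\Bigl\|\sum_t(\bB_t-\E\bB_t)\Bigr\|_D\le CwL\sqrt{sp}\le CwL^{3/2}p\,m^{-1/2}.
\end{equation}
This applies to $\bR-\E\bR$ with $w=1$.

Let $\bU^{(r)}$ be defined like $\bU$, with only the first $r$ factors in the product.
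Then $\bU^{(c)}=\bU$, and $\bU^{(0)}$ is deterministic.
For $r\ge1$, we have $\bU^{(r)}=\sum_{t\in I_r}\bB_t$, where
\[
B_{t,ij}=\int_{\mathcal J'}\frac{\mu(x)}{\lambda(x)}\,|f_t(x)|\prod_{r'<r}\frac{n_{r'}(x)}{\lambda(x)}\,dx .
\]
Conditionally on the observations in $I_1,\ldots,I_{r-1}$, these matrices are independent and their sum has mean $\bU^{(r-1)}$.
The event that $n_{r'}\le16L$ for all $r'<r$ and all pairs is determined by those observations, and it contains $\mathcal E$.
On this event, \eqref{eq-sparse} applies conditionally with $w=2c(16Lp/m)^{c-1}$.

Finally, $|\E R_{ij}-U^{(0)}_{ij}|\le\int_{\mathcal J\setminus\mathcal J'}|\mu|\le2c(m/p)a_ia_j$, so that $\|\E\bR-\bU^{(0)}\|_D\le2cm$.
We add these bounds and use \eqref{eq-rel}.
With probability at least $1-Cp^{-b-2}$,
\[
\|\bR-\bU\|_D\le2cm+CL^{c+1/2}\,p^c\,m^{1/2-c}\le CL^{c+1/2}m\le L^{c+1}m
\]
for large $p$.
\endpf

\subsection{Proof of Theorem \ref{T4}}

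Label the assets $0,1,\ldots,p-1$.
We call a two-element subset $e=\{i,j\}$ of $[p-1]$ an edge, and write $G_e=G_{ij}$.
Fix $\beta\in(1,2]$, and put
\[
\ell=\log p,\qquad m=p^{\theta(\beta,b)}\ell^{-4\beta/(\beta-1)},\qquad
\lambda=m\ell^2/p,\qquad H=2m^{1-1/\beta}\lambda^{1/\beta}.
\]
For large $p$, we have $\lambda\le p^{\theta(\beta,b)-1}\le1\le m$ and $H\le2m$.

For $N\ge p^2$ and numbers $\pi_e\in[0,1]$, define a law $P_\pi$ as follows.
An observation selects each edge with probability $\lambda/N$, and otherwise selects none.
A selected edge $e=\{i,j\}$ is active with probability $\pi_e$.
In that case $Z_0=Z_i=Z_j$ is a random sign and the other coordinates vanish.
In all other cases, $\bZ=0$.
Let $y_{ij}=NT_{ij}$, so that $y_e=\lambda\pi_e$.

\begin{lemma}\label{L3}
Fix $C_0>0$.
For large $p$ and $N\ge p^2$, there is no PSD estimator $\bG$ that satisfies, with probability at least $1-p^{-b}/8$ under every $P_\pi$,
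\begin{equation}\label{eq-succ}
\begin{aligned}
|G_{ij}-y_{ij}|&\le y_{ij}/20+C_0m&&\text{for all }i,j,\\
G_e&\le H\pi_e^{1/\beta}+m/p^2&&\text{for all edges }e .
\end{aligned}
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L3}.}
Suppose that such a $\bG$ exists.
Draw the $\pi_e$ independently from $\mathrm{Beta}(\kappa,1)$ with $\kappa=1/\ell$.
We derive incompatible lower and upper bounds for $\sum_eG_e$.

\emph{Lower bound.}
Let $M=\lambda\sum_e\pi_e$.
Then $y_{00}=M$ and $\sum_{i\ge1}y_{0i}=\sum_{i\ge1}y_{ii}=2M$.
Evaluating the quadratic form of $\bG$ at $(-2,1,\ldots,1)$ gives, on the event \eqref{eq-succ},
\[
2\sum_eG_e\ge-4G_{00}+4\sum_{i\ge1}G_{0i}-\sum_{i\ge1}G_{ii}\ge1.3M-5C_0mp .
\]
We have $\E M\sim mp\ell/2$ and $\mathrm{Var}(M)\le\lambda^2p^2=m^2\ell^4$.
Hence, outside an event of probability $o(1)$, \eqref{eq-succ} implies
\begin{equation}\label{eq-mass}
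\sum_eG_e\ge mp .
\end{equation}

\emph{Upper bound.}
Let $\mathcal F$ be generated by the selections, the activations, the signs and the randomization of the estimator.
Suppose that edge $e$ is selected $n_e$ times and is active $n'_e$ times.
Given $\mathcal F$, the $\pi_e$ are independent with laws $\mathrm{Beta}(\kappa+n'_e,1+n_e-n'_e)$.
This law has a non-increasing density ratio with respect to $\mathrm{Beta}(\kappa+n_e,1)$.
Therefore $\Pr(\pi_e<u\mid\mathcal F)\ge u^{\kappa+n_e}$ for $u\in[0,1]$.

Put $z_e=\min\{1,(G_e-m/p^2)^+/H\}$ and $W=\sum_ez_e^{\beta(n_e+\kappa)}$.
On \eqref{eq-succ}, we have $\pi_e\ge z_e^\beta$ and $G_e\le Hz_e+m/p^2$ for all $e$.
Thus, given $\mathcal F$, the event \eqref{eq-succ} fails with probability at least $1-e^{-W}$.
This is at least $p^{-b}/2$ when $W>p^{-b}$, and hence $\Pr(W>p^{-b})\le1/4$.

Fix an integer $J\ge1$ with $(J+1)\{1-\theta(\beta,b)\}>1$.
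We have $\Pr(n_e\ge c)\le\lambda^c$.
By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq-count}
\#\{e:n_e\ge c\}\le N_c:=\ell p^2\lambda^c\qquad\text{for }c=1,\ldots,J+1 .
\end{equation}
So \eqref{eq-succ}, \eqref{eq-mass}, \eqref{eq-count} and $W\le p^{-b}$ hold together with positive probability.
On this event, we bound $H\sum_ez_e$ by grouping the edges according to $n_e$.

Since $\beta\kappa\le1$, the edges with $n_e=0$ contribute at most $HW\le2m$.
Those with $n_e>J$ contribute at most $2m\ell p^2\lambda^{J+1}=o(mp)$.
For $1\le c\le J$, H\"older's inequality with $r=\beta(c+\kappa)$ gives
\[
\sum_{e:\,n_e=c}z_e\le N_c\,(N_cp^b)^{-1/r}\le CN_c\,(N_cp^b)^{-1/(\beta c)} .
\]
The last step uses $|1/r-1/(\beta c)|\le1/\ell$ and $|\log(N_cp^b)|\le C\ell$.
Let $\theta_c$ be as in \eqref{eq-theta} with $\beta$ in place of $\alpha$.
Since $(\beta c-1)/(\beta-1)\ge c$, we obtain
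\begin{align*}
H\sum_{e:\,n_e=c}z_e&\le C\ell\,p^{2-A/(\beta c)}m^{1-1/\beta}\lambda^c\\
&=C\ell^{2c+1}\,mp\,(m/p^{\theta_c})^{c-1/\beta}\le C\ell^{1-2c}\,mp .
\end{align*}
Altogether $\sum_eG_e\le m+H\sum_ez_e=o(mp)$, which contradicts \eqref{eq-mass}.
\endpf

\noindent\textbf{Proof of Theorem \ref{T4}.}
For (a), take $\beta=\alpha$ and $\bG=N\hat\bT$.
Under $P_\pi$, every product is $0$ or $1$, so $\|Q_{ij}\|_\alpha=(y_{ij}/N)^{1/\alpha}$.
If no entry violates the stated bound, then $|G_{ij}-y_{ij}|\le m^{1-1/\alpha}y_{ij}^{1/\alpha}$ for all $i,j$.
Young's inequality gives the first line of \eqref{eq-succ}, and $y_e\le m$ gives the second.
Lemma \ref{L3} proves (a).

For (b), take $\beta=2$.
Multiply the observations from $P_\pi$ by $\sqrt v$, where $v=N^{1/2}p^2$, and put $\bG=N\hat\bT/v$.
The numbers $y_{ij}$ keep their previous meaning.
Since $y_{ij}\le p^2$ and $v^\alpha p^2\le N$, the rescaled laws belong to $\cP_\alpha$.
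Their pairwise indices satisfy $v^{\beta_{ij}}=N/y'_{ij}$, where $y'_{ij}=y_{ij}\vee p^{-4}$.
If no entry violates the stated bound, then
\[
|G_{ij}-y_{ij}|\le\frac Nv\Bigl(\frac mN\Bigr)^{1-1/\beta_{ij}}=m\Bigl(\frac{y'_{ij}}m\Bigr)^{1/\beta_{ij}} .
\]
For $y_{ij}>m$, the right side is at most $m^{1-1/\alpha}y_{ij}^{1/\alpha}$.
For $y_{ij}\le m$, it is at most $(my_{ij})^{1/2}+m/p^2$.
These bounds again imply \eqref{eq-succ}, and Lemma \ref{L3} proves (b).
\endpf

\subsection{Proof of Theorem \ref{T5}}

Suppose that $k\ge2$ and $d\ge1$ satisfy
\begin{equation}\label{eq-kd}
k^23^{-bk}\le\tfrac14,\qquad k^d\ge4N^2,\qquad p\ge3^{kd},\qquad\varrho\le\frac{2^{-d}}{146\,d}.
\end{equation}
Assume that some PSD estimator has failure probability at most $p^{-b}$ for every law.
Use $P_0$ and $P_\omega$ with $v=1$ and $w=\xi=k^{-d}$, and let $\bG$ be the relevant submatrix of $\hat\bT/w$.

Under $P_0$, we have $\|Q_{xy}\|_2\le1$, so success implies $\max_{x,y}|G_{xy}-G^0_{xy}|\le\varrho/w\le\Delta$.
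Under $P_\omega$, a pair touching at $\omega$ has $|T_{xy}|=w^2$ and $\|Q_{xy}\|_2=w$, so success implies $|G_{xy}|\le w+\varrho<1/2$.
Lemma \ref{L2} with $J=1$ gives the contradiction
\[
1\le N^2k^{-d}+2k^{2d}p^{-b}\le\tfrac14+2(k^23^{-bk})^d\le\tfrac34 .
\]

It remains to arrange \eqref{eq-kd} for large $N$.
In case (a), fix a large $k$ with $2/\log_2k<\varepsilon$, let $d=\lceil\log_k(4N^2)\rceil$, and take $C_1>2k\log3/\log k$.
In case (b), fix $d>2/\varepsilon$, let $k=\lceil(4N^2)^{1/d}\rceil$, and take $c_1=2^{-d}/(146d)$.
\endpf

\subsection{Proof of Proposition \ref{P2}}

Keep $k,d,v,w,\xi$ and $J$ from the proof of Theorem \ref{T2} with $\beta=2$.
In Model II, set $K=\nu_n=1$.
Let $\bV_t$ be i.i.d.\ from $P_0$ or $P_\omega$, with $w/K$ in place of $w$.
Repeat each coordinate of $\bV_t$ exactly $N^2$ times, so that the assets are indexed by $(x,r)\in\cX^d\times[N^2]$, and pad with zeros.
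This increases $C_1$ by at most $2$.

In Model I, take $\bGamma=\sigma_0^2\bI$ and $\boldsymbol\epsilon_t=\sigma_0\sqrt K\,\bV_t$.
In Model II, let $\boldsymbol\gamma=\sigma_0^2\bI$ on the first half of the $t$th interval and $\boldsymbol\gamma=\sigma_0^2(\bI+2\bV_t\bV_t^\top)$ on the second half.
In both models, $\bZ$ has the law of
\[
\sigma_0(\mathbf W+\bS),\qquad\bS=\sum_{l=1}^Kc_l\bV_l,
\]
where $\mathbf W$ is an independent standard Gaussian vector.
In Model I, the $c_l$ are bounded constants with $\sum_lc_l^2=K\nu_n$.
In Model II, $c_1$ is an independent standard Gaussian variable.
Hence $\bT=\sigma_0^2(\bI+K\nu_n\E\bV_1\bV_1^\top)$.

We check the moment conditions.
Put $q=k^dw\le v^{-\alpha}$.
The summands of $\bS$ are independent and symmetric, so $\E S_i^4\le Cv^2q$.
Since $\Pr(S_i\ne0)\le q$, H\"older's inequality gives $\E|S_i|^{2\alpha}\le Cv^\alpha q\le C$.
If $i$ and $j$ are copies of a pair touching at $\omega$, then under $P_\omega$,
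\[
\E S_i^2S_j^2\le C\{v^2\xi w+(vq)^2\}\le C .
\]
Thus, for a small absolute constant $\sigma_0$, the law of $\bZ$ lies in $\cP_\alpha$ and these pairs have $\beta_{ij}=2$.

Given a PSD estimator with failure probability at most $p^{-b}$, define
\[
G_{xy}=\frac1{\sigma_0^2\nu_nvw}\cdot\frac1{N^4}\sum_{r,r'}\hat T_{(x,r),(y,r')} .
\]
This matrix is PSD, and it is a randomized function of at most $n+1$ vectors $\bV_t$.
The term $\sigma_0^2\bI$ contributes at most $\sigma_0^2N^{-2}$ to a block average of $\bT$, which is $o(vw\Delta)$ and $o(vw)$.
By \eqref{eq-small}, the hypotheses of Lemma \ref{L2} hold with sample size $n+1$ and atom probability $w/K$.
Since $(n+1)w/K\le2Nw$, the lemma gives
\[
1\le2^{J+1}N^{-\varepsilon}+2N^{2+2J}p^{-b},
\]
which is false for large $N$.
\endpf

\end{document}
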